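# Directed Cuts and Node Separators for the Rooted Maximum-Weight Connected Subgraph Problem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Connectivity in the directed, rooted maximum-weight connected subgraph problem can be modeled by directed cuts or by node separators. Rehfeldt and Koch proved that the LP bound of their directed cut model is never worse than that of the node separator model, and is sometimes better. This article gives a short, self-contained proof of that result in full. Each vertex is assigned the least capacity needed to cut it off from the root, truncated at 1. The separator inequalities then follow from a union bound. The proof uses no minimal solutions, uncrossing, flows, or duality.

## 1 Introduction

Finding a connected subgraph of largest total vertex weight is a recurring task in applications ranging from computational biology [3] to wildlife conservation [2]. It is known as the *maximum-weight connected subgraph problem* (MWCSP). Its directed, rooted variant (*directed RMWCSP*) takes as input a digraph $D=(V,A)$, weights $p:V\to\mathbb{Q}$, a set $R\subseteq V$, and a root $r\in R$. One seeks a subgraph of maximum vertex weight that contains $R$ and in which every vertex is reachable from $r$.

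Álvarez-Miranda, Ljubić, and Mutzel [1] solve this problem with a node separator formulation, $Cut_r$. Rehfeldt and Koch [8] instead transform it to a Steiner arborescence problem and obtain a directed cut formulation, $TransCut$. Their principal theoretical result on this model [8, Proposition 14] is that its LP-relaxation is strictly stronger than that of $Cut_r$. Further formulations are compared in [7]. The closest related tools are the indegree inequalities of Goemans and Myung [4] and a theorem of Lovász [6] on connectivity from a root, extended to real capacities by Joó [5].

The aim of this article is a simpler proof of [8, Proposition 14]. The original proof sets each vertex variable to the fractional indegree of the vertex, and most of its length goes into justifying that choice. A different choice makes this work unnecessary. Section 2.1 states the two formulations, Section 2.2 gives the proof, and Section 2.3 compares it with the earlier arguments.

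### 1.1 Preliminaries and Notation

Digraphs are finite and loopless, and paths are directed. As in [8], the vertices of $R$ have weight 0. This is only a normalization, since every feasible subgraph contains them. Let $T:=\{v\in V\mid p(v)>0\}$ and $V^-:=\{v\in V\mid p(v)<0\}$.

For a vector $x$ and a set $M$ of indices, write $x(M):=\sum_{i\in M}x(i)$. The set of arcs entering a vertex set $W$ is $\delta^-(W)$, and $\delta^-(v):=\delta^-(\{v\})$. For $v\in V\setminus\{r\}$, an *$(r,v)$-separator* is a set $N\subseteq V\setminus\{r,v\}$ that meets every $(r,v)$-path in $D$. These sets form the family $\mathcal{N}(r,v)$, which is empty if $(r,v)\in A$.

The LP-relaxation of a formulation replaces $\{0,1\}$ by $[0,1]$. Its optimal value is written $v_{LP}(\cdot)$ and is $-\infty$ if the relaxation is infeasible.

## 2 From Directed Cuts to Node Separators

### 2.1 Two Formulations

The first formulation is built on the following construction [8, Transformation 2]. It moves negative weights onto incoming arcs and charges a penalty for each positive vertex that is left out.

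**Transformation 1** (Directed RMWCSP to Steiner arborescence problem).

**Input:** *A directed RMWCSP $(V,A,R,p,r)$*

**Output:** *A digraph $D'=(V',A')$ with costs $c'$, terminals $T'$, and root $r$*

1. *Start from $D$ and give each arc $(u,v)\in A$ the cost $\max\{0,-p(v)\}$.*
2. *For each $t\in T$ create a vertex $t'$, an arc $(t,t')$ of cost $0$, and an arc $(r,t')$ of cost $p(t)$.*
3. *Take $T':=R\cup\{t'\mid t\in T\}$.*

From here on, $\delta^-$ refers to $D'$. The new vertices have no outgoing arcs, so for $v\in V$ the $(r,v)$-paths of $D'$ are exactly those of $D$.

**Formulation 1.** *Directed cuts ($TransCut$)* [8]

$$
\begin{aligned}
\max\quad & p(T)-{c'}^{\top}x\\
& x(\delta^-(W))\ge 1 &&\text{for all } W\subseteq V'\setminus\{r\} \text{ with } W\cap T'\neq\emptyset, &&\qquad(1)\\
& x\in\{0,1\}^{A'}.
\end{aligned}
$$

**Formulation 2.** *Node separators ($Cut_r$)* [1]

$$
\begin{aligned}
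\max\quad & p^{\top}y\\
& y(N)\ge y(v) &&\text{for all } v\in V\setminus\{r\},\ N\in\mathcal{N}(r,v), &&\qquad(2)\\
& y(v)=1 &&\text{for all } v\in R, &&\qquad(3)\\
& y\in\{0,1\}^{V}.
\end{aligned}
$$

### 2.2 Comparing the LP-Relaxations

Given an integral $x$, it is natural to select the vertices that can be reached from $r$ along the chosen arcs. Definition (5) below extends this rule to fractional $x$.

**Proposition 1** (Rehfeldt and Koch [8, Proposition 14]). *Every directed RMWCSP instance, normalized so that $p=0$ on $R$, satisfies*

$$v_{LP}(TransCut)\le v_{LP}(Cut_r).$$

*For some instances the inequality is strict.*

*Proof.* Let $x$ be any feasible solution to the LP-relaxation of $TransCut$. If none exists, the inequality is trivial. Say that $F\subseteq A'$ *blocks* $v\in V'$ if every $(r,v)$-path in $D'$ uses an arc of $F$. The set $W$ of all vertices blocked by $F$ satisfies $r\notin W$ and $\delta^-(W)\subseteq F$. Hence (1) gives

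$$x(F)\ge 1\quad\text{whenever } F \text{ blocks a vertex of } T'. \tag{4}$$

Define $y\in[0,1]^V$ by

$$y(v):=\min\big(\{1\}\cup\{x(F)\mid F \text{ blocks } v\}\big). \tag{5}$$

*Feasibility.* Constraint (3) follows from (4). For (2), let $N\in\mathcal{N}(r,v)$. If some $u\in N$ has $y(u)=1$, then (2) holds. Otherwise, each $u\in N$ is blocked by a set $F_u$ with $x(F_u)=y(u)$. Every $(r,v)$-path visits some $u\in N$, and its part up to $u$ uses an arc of $F_u$. So the union of the sets $F_u$ blocks $v$, and

$$y(v)\le x\Big(\bigcup_{u\in N}F_u\Big)\le\sum_{u\in N}x(F_u)=y(N). \tag{6}$$

*Objective value.* Each $v\in V^-$ differs from $r$ and is therefore blocked by $\delta^-(v)$. Thus $x(\delta^-(v))\ge y(v)$.

Each $t\in T$ satisfies $x(r,t')\ge 1-y(t)$. This is clear if $y(t)=1$. Otherwise, take a set $F$ that blocks $t$ with $x(F)=y(t)$, and apply (4) to $F\cup\{(r,t')\}$, which blocks $t'$. Consequently,

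$$
\begin{aligned}
{c'}^{\top}x&=\sum_{v\in V^-}|p(v)|\,x(\delta^-(v))+\sum_{t\in T}p(t)\,x(r,t')\\
&\ge\sum_{v\in V^-}|p(v)|\,y(v)+\sum_{t\in T}p(t)\,(1-y(t))\;=\;p(T)-p^{\top}y.
\end{aligned}
$$

Hence $p(T)-{c'}^{\top}x\le p^{\top}y\le v_{LP}(Cut_r)$, which proves the inequality.

*Strictness.* Let $D$ be the cycle $v_0,v_1,\dots,v_5,v_0$ with arcs in both directions. Set $r:=v_0$ and $R:=\{v_0,v_2,v_4\}$, and give $v_1,v_3,v_5$ the weight $-1$ (Figure 1). Here $T=\emptyset$ and $D'=D$.

```
          v1 ----- [v2]
         /             \
  r = [v0]              v3
         \             /
          v5 ----- [v4]
```

*Figure 1: Bracketed vertices belong to $R$, and the others have weight $-1$. Each line stands for two opposite arcs.*

Put $y:=1$ on $R$ and $y:=\frac12$ elsewhere. An $(r,v)$-separator $N$ must meet both routes around the cycle, so $|N|\ge2$ and $y(N)\ge 1$. Thus $y$ is feasible and $v_{LP}(Cut_r)\ge-\frac32$.

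On the other hand, (1) for the sets $\{v_1,v_2,v_3\}$ and $\{v_3,v_4,v_5\}$ reads

$$x(v_0,v_1)+x(v_4,v_3)\ge1,\qquad x(v_2,v_3)+x(v_0,v_5)\ge1 .$$

These four arcs are distinct and have cost 1, and no arc has negative cost. Therefore $v_{LP}(TransCut)\le-2$. □

In this example the path $v_0,\dots,v_4$ is an integral solution of value $-2$. So the $TransCut$ bound is exact here, as it is for the example in [8]. Because the cycle is bidirected, strictness also holds for undirected instances. If weights of both signs are desired, attach a leaf of weight 1 to $r$. The two bounds then become $-\frac12$ and $-1$.

Additional constraints on $x$ cannot increase $v_{LP}(TransCut)$. Proposition 1 therefore also covers $TransCut$ strengthened by the constraints (30) and (31) of [8].

### 2.3 Indegrees and Blocking Sets

The proof in [8, Appendix A.3] uses $y(v):=x(\delta^-(v))$. This vector can violate (2) even for an optimal $x$. Consider the path $r\to u\to t$ with $R=\{r\}$, $p(u)=-2$, and $p(t)=1$. Setting $x(u,t)=x(r,t')=1$ and all other entries to 0 is optimal. Yet $t$ has indegree 1, while its separator $\{u\}$ has indegree 0.

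An argument based on indegrees thus has to pass to a special solution and prove a structural property of it. In [8], $x$ is taken to be minimal, and the positive arcs entering a vertex are covered by tight cuts. An induction over these cuts, involving four auxiliary families of sets, then bounds the indegree by the capacity of a cut defined by the separator.

Structural results of this kind are also known from other work:

- Goemans and Myung [4, Theorem 6], as restated in [9, Section 2.6], treat the bidirected cut relaxation of the Steiner tree problem. Its optimum is unchanged by adding $x(\delta^-(v))\le1$ and, for terminal-free sets $W\ni v$, the inequalities $x(\delta^-(v))\le x(\delta^-(W))$.
- The capacitated form [5, Theorem 4.1] of Lovász's theorem [6] applies to arbitrary rooted digraphs. It states that capacities can be lowered so that the indegree of every $v\neq r$ equals its minimum $(r,v)$-cut value, while all these cut values are preserved.

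Quoting such a result shortens the indegree proof, but only by moving its hard step into the citation. The proof in Section 2.2 has no such step. The number (5) is the minimum cut value from Lovász's theorem, truncated at 1. The point is that it never has to be realized as an indegree. The objective needs only the trivial bound $y(v)\le x(\delta^-(v))$ at negative vertices, and the separator inequalities need only the union bound (6). As a result, the argument applies to every feasible $x$ without modifying it.

The half-integral point in the strictness proof follows the pattern of the example in [8]. The six-cycle is the familiar vertex cover gap example on a triangle, drawn as an incidence graph, and no novelty is claimed for it. The comparison above refers to the report version of [8]. The full texts of its journal version and of [7] were not consulted.

## 3 Conclusion and Outlook

The LP-relaxation of $TransCut$ dominates that of $Cut_r$ for an elementary reason: arc sets that block all vertices of a separator together block everything behind it. Two arc-disjoint cuts on a six-cycle show that the dominance is strict.

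The derivation of (6) uses nothing about $x$ except nonnegativity. Definition (5) may therefore also help in comparing arc and vertex formulations of other rooted connectivity problems, particularly where side constraints prevent lowering the arc variables.
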